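# A Nearly Linear-Time Primal-Dual Method for Minimax-Optimal Off-Policy Learning in CMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

The Constrained Markov Decision Process (CMDP) is a basic model for safe Reinforcement Learning. For offline data with single-policy concentrability coefficient $C^*$, the DPDL algorithm of Chen, Zhang and Wen finds a safe near-optimal policy, but its sample complexity exceeds their lower bound by a factor $(1-\gamma)^{-1}$. In this paper, we remove this factor with a primal-dual method, called LPDL, that reads every sample once and never estimates the transition kernel. With $S$ states, $A$ actions, $I$ constraints and Slater constant $\varphi$, LPDL finds an $\epsilon$-optimal policy with zero constraint violation from
$$N=\tilde{\mathcal O}\left(\frac{\min\{SA,S+I\}\,C^*}{\varphi^2(1-\gamma)^3\epsilon^2}\right)$$
samples, for every $\epsilon\le(1-\gamma)^{-1}$. It stores $\tilde{\mathcal O}(SA+I)$ numbers and runs in time $\tilde{\mathcal O}(NI+SA)$, which is nearly the cost of reading the data and writing the policy. It needs no knowledge of $C^*$ or $\varphi$. We also prove a joint lower bound on samples and memory, and extend the guarantee to a single trajectory.

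## 1 Introduction

Safe Reinforcement Learning (RL) asks for a policy that earns a high reward while keeping several other performance measures at acceptable levels. Its usual model is a CMDP $\mathcal M=(\mathcal S,\mathcal A,\mathbb P,r,(u_i)_{i\in[I]},\gamma,\rho_0)$. Here $\mathcal S$ and $\mathcal A$ have $S$ and $A$ elements, $\mathbb P$ is the transition kernel, $\gamma\in(0,1)$ is the discount factor, and $\rho_0$ is the initial distribution. The reward $r$ and the $I\ge1$ utilities $u_i$ take values in $[-1,1]$. The problem is
$$\max_\pi\ J(\pi):=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\Big]\quad\text{s.t.}\quad J_i^u(\pi):=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tu_i(s_t,a_t)\Big]\ge0,\ \ i\in[I].\tag{1}$$
A policy that meets every constraint is *safe*. We write $H=(1-\gamma)^{-1}$ and $\mathcal N=\min\{SA,S+I\}$.

When interaction is risky, (1) must be solved from logged data. Chen, Zhang and Wen [1] gave a model-free method for this task, DPDL, which uses $\tilde{\mathcal O}(\mathcal NC^*H^4/(\varphi\epsilon)^2)$ samples. They also gave a lower bound of order $\mathcal NC^*H^3/\epsilon^2$. The usual route to the $H^3$ rate is to plan in an empirical model, but for a CMDP such a model has up to $SA(S+I)$ entries. We show that the rate can be reached within the memory of DPDL, up to logarithms, and with much less computation.

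**Main Contribution.** The results are as follows.

- We propose the Laplacian-regularized Primal-Dual Learning (LPDL) algorithm. It attains the $H^3$ rate with zero violation for any number of constraints, in one pass, nearly linear time and nearly linear memory (Theorem 4.1).
- We prove that the sample complexity, including the factor $\varphi^{-2}$, is optimal up to logarithms already for $I=1$. A one-pass method with this sample complexity needs $\tilde\Omega(SA)$ bits of memory in the worst case (Theorem 5.1).
- LPDL takes neither $C^*$ nor $\varphi$ as input. It competes with any policy whose safety margin is large enough for its coverage (Theorem 6.1).
- On a single trajectory, the factor $t_{\rm mix}^2$ of [1] is reduced to $t_{\rm mix}$ (Theorem 4.4).

The comparison below omits logarithmic factors.

| | Samples | Time for $N$ samples | Memory | Prior knowledge |
|---|---|---|---|---|
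| DPDL [1, Thm. 4.1] | $\mathcal NC^*H^4/(\varphi\epsilon)^2$ | $N(SA+I)$ | $SA+I$ | $\varphi$, a bound on $C^*$ |
| LPDL | $\mathcal NC^*H^3/(\varphi\epsilon)^2$ | $NI+SA$ | $SA+I$ | none |

**Related Work.** Stochastic primal-dual methods with a generative model were developed for MDPs in [2, 3] and for CMDPs in [4]. Their worst-case bounds have at least four powers of $H$. With a generative model and one constraint, the optimal rate $SAH^3/(\varphi\epsilon)^2$ is due to [5]; see also [6].

For offline MDPs without constraints, the rate $SC^*H^3/\epsilon^2$ is attained by model-based pessimism for all $\epsilon$ [7], and by variance-reduced Q-learning for small $\epsilon$ [8]. Later work on offline CMDPs, such as [9, 10], obtains $\epsilon^{-2}$ rates under function approximation. To our knowledge, it does not give the $H^3$ rate in the tabular case, and [1] is the closest earlier result.

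Finally, several of our tools are borrowed. The primal update follows Winnow [11], with a second-order correction in the spirit of [12]. The dual analysis uses the be-the-leader inequality [13], the log-determinant potential [14] and leave-one-out stability [15]. The factor $H$ is saved by a form of the total-variance bound [16]. Squared Bellman residuals of the dual variable appear in DICE methods [17]. The implementation uses Laplacian solvers and sparsifiers [18, 19, 20], merge-and-reduce [21], and an $\ell_\infty$ analysis of Newton's method inspired by [22].

## 2 Problem setup

### 2.1 Circulation form of CMDP problem

All policies are stationary, and $z=(s,a)$ denotes a state-action pair. Let $d^\pi(z)=(1-\gamma)\sum_t\gamma^t\Pr_\pi(z_t=z)$, so that $J(\pi)=H\langle d^\pi,r\rangle$ and $J^u_i(\pi)=H\langle d^\pi,u_i\rangle$. The set of all $d^\pi$ is convex [23].

Define the restarted kernel $\tilde{\mathbb P}(\cdot|z)=\gamma\mathbb P(\cdot|z)+(1-\gamma)\rho_0$. The flow equation for $d^\pi$ reads
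$$\sum_{s,a}d^\pi(s,a)\big(\tilde{\mathbb P}y(s,a)-y(s)\big)=0\qquad\text{for all }y\in\mathbb R^S.\tag{2}$$
For a payoff $g\in[-1,1]^{SA}$, let $h\in[-1,1]^S$ be the value function of $\pi$ divided by $H$. The Bellman equation reads
$$\sum_a\pi(a|s)\big(\tilde{\mathbb P}h(s,a)-h(s)\big)=\frac1H\Big(\langle d^\pi,g\rangle-\sum_a\pi(a|s)g(s,a)\Big).\tag{3}$$

### 2.2 Off-policy learning from a data stream

**Assumption 2.1.** The dataset is a sequence $(z_t,s'_t,r_t,\mathbf u_t)$, $t\le N$. Given $z_t$ and all earlier tuples, the outcome $(s_t',r_t,\mathbf u_t)\in\mathcal S\times[-1,1]^{1+I}$ has a fixed law that depends only on $z_t$. Under this law $s_t'\sim\mathbb P(\cdot|z_t)$, and $r_t,\mathbf u_t$ have means $r(z_t),u(z_t)$.

The dataset is *independent* if, in addition, each $z_t$ is drawn from an unknown distribution $\mu$ independently of the past. As in [1], the learner can sample from $\rho_0$. Time counts arithmetic operations, exponentials and random draws, and memory counts stored real numbers. We do not analyze rounding errors.

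### 2.3 Coverage and Slater's condition

Let $\omega^\pi=d^\pi/\mu$, with $0/0=0$, and define
$$\mathcal C(\pi):=\|\omega^\pi\|_1+S\|\omega^\pi\|_\infty .$$
This quantity is convex in $d^\pi$ and is at least $S$. The next assumption is the one made in [1, Sections 2.2 and 2.3].

**Assumption 2.2.** There are an optimal policy $\pi^*$, a number $\varphi\in(0,1]$, and a policy $\tilde\pi$ with $J_i^u(\tilde\pi)\ge\varphi H$ for all $i$. Both policies satisfy $\|\omega^\pi\|_\infty\le C^*$ and $\|\omega^\pi\|_1\le\mathcal NC^*$.

Since $S\le\mathcal N$, both policies have $\mathcal C(\pi)\le2\mathcal NC^*$.

## 3 The Laplacian-regularized Primal-Dual Learning (LPDL) algorithm

Given $N$ and a confidence level $\delta\in(0,1)$, set
$$\iota=\Big\lceil\log_2\frac{16NSA(I+1)}{\delta}\Big\rceil\ge6,\qquad T=\lfloor N/\iota^3\rfloor,\qquad K=\lfloor T/S\rfloor-1,\qquad\varsigma=e^{-2\iota}.$$

The core of LPDL is a test that looks for a safe policy with $J(\pi)\ge Hb$, for a given $b\in[-2,2]$. It turns each sample into a payoff vector and a graph edge,
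$$g_t=\Big(\frac{r_t-b}3,\ \mathbf u_t\Big)\in[-1,1]^{\{0,\dots,I\}},\qquad v_t=\mathbb I_{\tilde s_t}-\mathbb I_{s_t}\in\mathbb R^S.$$
Here $\mathbb I_s$ is a unit vector. The state $\tilde s_t$ equals $s'_t$ with probability $\gamma$ and is otherwise drawn from $\rho_0$, so $\tilde s_t\sim\tilde{\mathbb P}(\cdot|z_t)$. We write $\bar g_i(z)$ for the mean of $g_{t,i}$ given $z_t=z$.

The primal variable is a weight $w(z)\in[\varsigma,1]$ for each pair. The dual variables are a distribution $\lambda$ on $\{0,\dots,I\}$ and a potential $y\in\mathbb R^S$.

> **Algorithm 1:** Test$(b,\eta)$, for a stepsize $0<\eta\le1/(200\iota)$ and $\beta:=\eta/H$.
>
> **1.** If $K<1$, reject. Otherwise read $S$ samples, let $N_0(z)$ be their counts, and set $n(z)=2N_0(z)+2\iota$. Initialize $w\equiv\varsigma$, $x=0\in\mathbb R^{SA}$, $U=0\in\mathbb R^{I+1}$, $\theta=0\in\mathbb R^S$ and $\tilde L_0=0$.
>
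> **2.** For $k=1,\dots,K$, let $\mathcal B_k$ index the next $S$ samples, and do (a)–(e).
>
> (a) For each $t\in\mathcal B_k$ in turn, set $w_t=w(z_t)$, $\lambda_t\propto\exp(-U)$ and $q_t=\beta(\langle\lambda_t,g_t\rangle-50\eta)$. Then update
> $$U\leftarrow U+\beta w_t(g_t-40\eta\mathbf 1),\qquad\theta\leftarrow\theta+w_tv_t,\qquad x(z_t)\leftarrow x(z_t)+w_t.$$
> Keep only $(z_t,\tilde s_t,w_t,q_t)$, and only until the block ends.
>
> (b) With $\Delta_k=\sum_{t\in\mathcal B_k}w_tv_tv_t^\top$ and $L_k=\tilde L_{k-1}+\Delta_k$, compute an approximate minimizer $\hat y_k$ of
> $$F_k(y)=\eta\langle\theta,y\rangle+2\eta^2y^\top L_ky+\sum_s(\cosh y(s)-1).$$
>
> (c) If $F_k(\hat y_k)+\min_iU_i\ge3S\iota$, **accept** and return $\hat\pi(a|s)\propto x(s,a)$, taken uniform where $x(s,\cdot)=0$.
>
> (d) Let $\xi_t=q_t+\eta\langle v_t,\hat y_k\rangle$. For each $z$ seen in the block, set
> $$w(z)\leftarrow\operatorname{Proj}_{[\varsigma,1]}\Big(w(z)\exp\Big(\frac1{n(z)}\sum_{t\in\mathcal B_k:\,z_t=z}\xi_t\Big)\Big).$$
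>
> (e) Compress $L_k$ to a Laplacian $\tilde L_k$ with $\tilde{\mathcal O}(S)$ edges.
>
> **3.** If no block accepted, **reject**.

Let $y_k$ be the exact minimizer of $F_k$. Steps (b) and (e) are required to satisfy
$$\|\hat y_k-y_k\|_\infty\le\frac1N,\qquad F_k(\hat y_k)\le F_k(y_k)+\frac1N,\qquad L_k\preceq\tilde L_k\preceq2\sum_{j\le k}\Delta_j.\tag{4}$$
Appendix A achieves this at an amortized cost of $\tilde{\mathcal O}(S)$ per block. The full method is a bisection on $b$.

> **Algorithm 2:** LPDL.
>
> **1.** Set $[b_-,b_+]=[-2,2]$, and repeat step 2 for $\iota$ rounds.
>
> **2.** Let $b=(b_-+b_+)/2$. For each $\eta\in\{2^{-j}/(200\iota):0\le j<\iota\}$, run Test$(b,\eta)$ $\iota$ times, giving every run its own $T$ consecutive samples. If some run accepts, store its policy and set $b_-=b$. Otherwise set $b_+=b$.
>
> **3.** Output the last stored policy $\hat\pi$ and $\hat J=Hb_-$. Abstain if no policy was stored.

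Three features separate LPDL from DPDL.

First, DPDL moves its value variable in the Euclidean geometry, which charges every transition as if the value could jump across its whole range. Under a policy's own occupancy measure, however, its normalized value changes by only $\mathcal O(1/H)$ per step in mean square. The Laplacian term in $F_k$ charges for these changes. The same term pays for the second-order error of the update of $w$, so no variance bound on the iterates is needed.

Second, equation (2) is homogeneous. The weights therefore only have to find a multiple of $\omega^\pi$, and the cap $w\le1$ works for every value of $C^*$.

Third, $y$ is computed after its block has been read. One update per $S$ samples then suffices.

## 4 The sample complexity of LPDL

### 4.1 Main results of LPDL

**Theorem 4.1.** *Suppose Assumption 2.1 holds. LPDL makes one pass over the data, takes $\tilde{\mathcal O}(NI+SA)$ time and stores $\tilde{\mathcal O}(SA+I)$ numbers, where $\tilde{\mathcal O}$ hides powers of $\iota$. Moreover:*

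*(1) With probability at least $1-\delta$, LPDL either abstains or outputs a safe policy with $J(\hat\pi)\ge\hat J$.*

*(2) Suppose also that the dataset is independent and Assumption 2.2 holds. Let $\epsilon\in(0,\frac1{1-\gamma}]$ and*
$$N\ge c_o\frac{\mathcal NC^*\iota^7}{\varphi^2(1-\gamma)^3\epsilon^2},$$
*where $c_o$ is a universal constant. Then, with probability at least $1-\delta$, LPDL outputs a policy such that*
$$J(\hat\pi)\ge\hat J\ge J(\pi^*)-\epsilon\qquad\text{and}\qquad J_i^u(\hat\pi)\ge0\ \ \text{for all }i\in[I].$$

Part (1) requires neither coverage, nor independence, nor Slater's condition.

### 4.2 The analysis of LPDL

The proof rests on two properties of a single test. In both statements, (4) is taken to hold always; Appendix A accounts for the small chance that it fails. The first says that an acceptance can be trusted. Its proof is in Appendix B.

**Proposition 4.2.** *Under Assumption 2.1, the following holds with probability at least $1-\delta/(16N)$. If Test$(b,\eta)$ accepts, its policy is safe and $J(\hat\pi)\ge Hb$.*

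The second says that the test accepts when a covered policy has some margin. Its proof is in Appendix C.

**Proposition 4.3.** *Let the dataset be independent. Suppose a policy $\pi$ has $\langle d^\pi,\bar g_i\rangle\ge100\eta$ for $0\le i\le I$, and $T\ge\iota^2H\mathcal C(\pi)/\eta^2$. Then Test$(b,\eta)$ accepts with probability at least $1/2$.*

The relevant stepsize has order $\varphi\epsilon/H$, up to logarithms, so $H/\eta^2$ has order $H^3/(\varphi\epsilon)^2$. Appendix D combines the two propositions.

### 4.3 Extension to asynchronous setting

Suppose the data form one trajectory of a behavior policy $\pi_b$, so that $s_{t+1}=s'_t$. Let the state chain have stationary distribution $\mu_b$, and put $\mu(s,a)=\mu_b(s)\pi_b(a|s)$. Let $t_{\rm mix}\ge1$ be the first time at which the chain is within total variation $1/4$ of $\mu_b$ from every start.

Set $\ell=1+\lfloor\log_2N\rfloor$. For each $q=1,2,4,\dots,2^{\ell-1}$, run a copy of LPDL on every $q$-th sample, with confidence level $\delta/(2\ell)$. Return the output with the largest $\hat J$.

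**Theorem 4.4.** *Under Assumptions 2.1 and 2.2, for every $\epsilon\in(0,H]$, a trajectory of length*
$$\tilde{\mathcal O}\Big(\frac{t_{\rm mix}\,\mathcal NC^*}{\varphi^2(1-\gamma)^3\epsilon^2}\Big)$$
*suffices for this procedure to return a safe $\epsilon$-optimal policy with probability at least $1-\delta$. The pass, time and memory bounds of Theorem 4.1 still hold.*

Thinning a trajectory is a standard device. Here Theorem 4.1(1) protects the copies with a wrong stride, so $t_{\rm mix}$ need not be known. We do not claim that the factor $t_{\rm mix}$ is optimal. The proof is in Appendix F.

## 5 Lower Bound of Sample and Memory Complexity for Learning CMDP

A *one-pass algorithm with $M$ bits* keeps one of $2^M$ memory states between consecutive samples. Its updates and its output may depend arbitrarily on the time index and on random bits that it need not store.

**Theorem 5.1.** *There is a universal $c>0$ such that the following holds. Let $S\ge4$, $\gamma\ge\frac12$, $C^*\ge3$, $2\le A\le C^*H/2$, $0<\varphi\le\frac12$ and $0<\epsilon\le cH/\log(SA)$. Suppose a one-pass algorithm with $M\ge1$ bits, given $N$ independent samples, returns a safe $\epsilon$-optimal policy with probability at least $7/8$ on every instance with $I=1$ that satisfies Assumption 2.2. Then*
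$$N\ge c\,\frac{SC^*}{\varphi^2(1-\gamma)^3\epsilon^2}\max\Big\{1,\ \frac{SA}{M\log^2(SA)}\Big\}.$$

The first term of the maximum applies without any memory limit, and matches Theorem 4.1 up to logarithms. For general $I$ and constant $\varphi$, Theorem 4.1 meets the lower bound of [1]. The second term shows that staying at this rate takes $\tilde\Omega(SA)$ bits, against the $\tilde{\mathcal O}(SA)$ numbers stored by LPDL.

In the hard instances, some states hide one action with slightly higher utility, and a separate state trades utility for reward at a rate of order $1/\varphi$. The source of the factor $\varphi^{-2}$ is the same as in [5]. The memory argument follows the method of [24, 25]. The proof is in Appendix E.

## 6 Adaptivity of LPDL to unknown coverage

When $C^*$ is unknown, the adaptive scheme of [1] is guaranteed to be $\epsilon$-optimal only for $\epsilon$ below a problem-dependent threshold. LPDL has no such restriction, because Theorem 4.1(2) is a special case of the following bound, proved in Appendix D.

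**Theorem 6.1.** *Let the dataset be independent, and define*
$$\mathrm{err}(\pi)=300\,\iota^{7/2}\sqrt{\frac{\mathcal C(\pi)}{(1-\gamma)^3N}}.$$
*Fix any policy $\pi$ with $J_i^u(\pi)\ge\mathrm{err}(\pi)$ for all $i$. With probability at least $1-\delta$, LPDL outputs a safe policy with $J(\hat\pi)\ge\hat J\ge J(\pi)-\mathrm{err}(\pi)$.*

This bound remains useful when no optimal policy is covered. It also shows that the coverage of the Slater policy matters only at order $1/\epsilon$. Indeed, the conclusion of Theorem 4.1(2) holds as soon as
$$N\ge1200^2\,\iota^7\Big(\frac{H^3\,\mathcal C(\pi^*)}{\varphi^2\epsilon^2}+\frac{H^2\,\mathcal C(\tilde\pi)}{\varphi^2\epsilon}\Big).\tag{5}$$

## References

[1] F. Chen, J. Zhang, Z. Wen. A near-optimal primal-dual method for off-policy learning in CMDP. NeurIPS, 2022.

[2] M. Wang. Randomized linear programming solves the discounted Markov decision problem in nearly-linear (sometimes sublinear) running time. arXiv:1704.01869.

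[3] Y. Jin, A. Sidford. Efficiently solving MDPs with stochastic mirror descent. ICML, 2020.

[4] Q. Bai, A. S. Bedi, M. Agarwal, A. Koppel, V. Aggarwal. Achieving zero constraint violation for constrained reinforcement learning via primal-dual approach. AAAI, 2022.

[5] S. Vaswani, L. F. Yang, C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. NeurIPS, 2022.

[6] X. Liu, L. F. Yang, S. Vaswani. Sample complexity bounds for linear constrained MDPs with a generative model. arXiv:2507.02089.

[7] G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. Annals of Statistics, 2024.

[8] Y. Yan, G. Li, Y. Chen, J. Fan. The efficacy of pessimism in asynchronous Q-learning. arXiv:2203.07368.

[9] K. Hong, A. Tewari. A primal-dual algorithm for offline constrained reinforcement learning with linear MDPs. arXiv:2402.04493.

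[10] S. Ko, A. Tewari, K. Hong. Offline constrained reinforcement learning under partial data coverage. arXiv:2505.17506.

[11] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[12] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[13] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.

[14] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[15] T. Koren, K. Levy. Fast rates for exp-concave empirical risk minimization. NeurIPS, 2015.

[16] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

[17] O. Nachum, Y. Chow, B. Dai, L. Li. DualDICE: Behavior-agnostic estimation of discounted stationary distribution corrections. NeurIPS, 2019.

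[18] D. A. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM J. Matrix Anal. Appl., 2014.

[19] D. A. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.

[20] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[21] A. McGregor. Graph stream algorithms: a survey. SIGMOD Record, 2014.

[22] M. B. Cohen, A. Mądry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS, 2017.

[23] E. Altman. Constrained Markov Decision Processes. Chapman & Hall, 1999.

[24] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.

[25] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. NeurIPS, 2023.

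[26] D. A. Levin, Y. Peres. Markov Chains and Mixing Times, 2nd ed. AMS, 2017.

## Appendix A. Efficient implementation of LPDL

We use two published results.

**Solver [18].** Let $\Sigma$ be positive definite, symmetric and diagonally dominant, with $m$ nonzero entries. Given a vector $f$ and $\alpha\in(0,\frac12)$, one can compute $p$ with $\|p-\Sigma^{-1}f\|_\Sigma\le\alpha\|\Sigma^{-1}f\|_\Sigma$ in expected time $m\,\mathrm{polylog}(m)\log(1/\alpha)$. With time cutoffs and $\mathcal O(\log(1/\delta'))$ restarts, the time bound becomes deterministic and the failure probability is $\delta'$.

**Sparsifier [19].** Let $Q$ be a Laplacian on $S$ vertices, with $m$ edges and weight ratio $R$. In time $(m+S\alpha^{-2})\,\mathrm{polylog}(mSR/\delta')$, one can compute a Laplacian $Q'$ such that $(1-\alpha)Q\preceq Q'\preceq(1+\alpha)Q$ with probability $1-\delta'$. It is formed from $m'=\mathcal O(S\alpha^{-2}\log(2S/\delta'))$ sampled edges, and each retained edge keeps at least $1/m'$ of its weight. The statement in [19] has constant success probability. This standard form follows by taking medians of the resistance estimates and using the matrix Chernoff bound [20].

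### A.1 The compression step

Store the graph as a sum of at most $\iota$ Laplacians, with at most one on each level $0,1,\dots$. Insert $\Delta_k$ on level 0. Whenever two Laplacians share a level, sparsify their sum $Q$ with $\alpha=1/(5\iota)$, divide the result by $1-\alpha$, and move it one level up.

The replacement lies between $Q$ and $(1+\frac1{2\iota})Q$. There are at most $\iota$ levels and $(1+\frac1{2\iota})^\iota\le2$, which gives the last part of (4). After $k$ blocks there have been at most $k$ sparsifications. Each acts on $\tilde{\mathcal O}(S)$ edges, and $\log R=\mathcal O(\iota^2)$ because $w_t\in[\varsigma,1]$.

### A.2 The $y$-update

**Lemma A.1.** *Let $Q$ be a Laplacian.*

*(i) If $D$ is a positive diagonal matrix, then $\|(Q+D)^{-1}Df\|_\infty\le\|f\|_\infty$.*

*(ii) If $\|f\|_\infty\le N$ and $\tau\ge1$, the minimizer $y_\tau$ of $\langle f,y\rangle+\frac12y^\top Qy+\tau\sum_s\cosh y(s)$ satisfies $\|y_\tau\|_\infty\le\operatorname{arsinh}(N/\tau)\le\iota$.*

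*Proof.* For any vector $p$, the entry $(Qp)(s)$ is nonnegative where $p$ is largest and nonpositive where $p$ is smallest. Evaluate $(Q+D)p=Df$ at these two coordinates to get (i). Do the same with $f+Qy_\tau+\tau\sinh y_\tau=0$ to get (ii). ∎

Take $f=\eta\theta$ and $Q=4\eta^2L_k$, so that $\tau=1$ gives the minimizer of $F_k$. Differentiating the optimality condition yields
$$(Q+D)\frac{dy_\tau}{d\ln\tau}=-D\tanh y_\tau,\qquad D=\tau\operatorname{diag}(\cosh y_\tau).$$
By (i), $y_\tau$ is 1-Lipschitz in $\ln\tau$ for the $\ell_\infty$ norm.

Next consider a Newton step from a point $y$ with $\|y-y_\tau\|_\infty\le\frac14$. Now let $D=\tau\operatorname{diag}(\cosh y)$. By the mean value theorem, $\tau(\sinh y-\sinh y_\tau)=\bar D(y-y_\tau)$ for a diagonal $\bar D$ with $|1-\bar D_{ss}/D_{ss}|\le e^{1/4}-1\le\frac13$. The new point satisfies
$$y^+-y_\tau=(Q+D)^{-1}(D-\bar D)(y-y_\tau).$$
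By (i), the step divides the $\ell_\infty$ error by at least 3. Since $Q+D\succeq\mathrm{Id}$ and the gradient has norm $e^{\mathcal O(\iota)}$, the solver computes the step to $\ell_\infty$ accuracy $e^{-4\iota}$ in time $\tilde{\mathcal O}(S)$.

Start with $\tau=e^\iota$ and $y=0$, where the error is at most $\frac18$ by (ii). Alternately lower $\ln\tau$ by $\frac18$ and take one Newton step. The error after each step is at most $\frac1{12}+e^{-4\iota}\le\frac18$. After $8\iota$ steps we reach $\tau=1$, and $\mathcal O(\iota)$ further steps reduce the error to $e^{-3\iota}$. The Hessian has norm at most $e^{2\iota}$ in this neighborhood, so the first two parts of (4) follow.

### A.3 Total cost

Each sample costs $\mathcal O(I)$, and each block costs an additional $\tilde{\mathcal O}(S)$, amortized. Each of the $\iota^3$ tests spends $\mathcal O(SA+I)$ on initialization and output. A test stores $w,n,x,U,\theta$, one reduced block and $\tilde{\mathcal O}(S)$ edges. This proves the resource bounds of Theorem 4.1.

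Choosing $\delta'=e^{-\mathcal O(\iota)}$ makes all subroutine calls succeed with probability at least $1-\delta/4$. From now on we analyze the idealized algorithm in which a failed call is replaced by the exact minimizer or the uncompressed sum. It always satisfies (4), and it agrees with the real algorithm with probability at least $1-\delta/4$.

## Appendix B. Proof of Proposition 4.2

Sums over $t$ run over the blocks $\mathcal B_1,\dots,\mathcal B_k$ read so far. Let $X=\sum_zx(z)\le N$. With $\tilde s\sim\tilde{\mathbb P}(\cdot|z)$ for $z=(s,a)$, define
$$\mathcal D(y)=\sum_zx(z)\,\mathbb E\big[y(\tilde s)-y(s)\big],\qquad\mathcal E(y)=\sum_zx(z)\,\mathbb E\big[(y(\tilde s)-y(s))^2\big].$$

**Step 1. Uniform concentration.** Fix $i\in\{0,\dots,I\}$ and $y\in[-2,2]^S$, and let
$$Z_t=w_t\big(\beta g_{t,i}+\eta\langle v_t,y\rangle+4\eta^2\langle v_t,y\rangle^2\big).$$
Since $\beta\le\eta\le1/1200$ and $|\langle v_t,y\rangle|\le4$, we have $|Z_t|\le1$ and $Z_t^2\le w_t(2\beta\eta+3\eta^2\langle v_t,y\rangle^2)$.

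Let $\mathbb E_t$ condition on the past and on $z_t$, which together determine $w_t$. As $e^u\le1+u+u^2$ for $|u|\le1$, the process $\exp\big(\sum_t(Z_t-\mathbb E_t[Z_t+Z_t^2])\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-2S\iota}$, at all times
$$\sum_tZ_t\le\beta\langle x,\bar g_i\rangle+\eta\mathcal D(y)+7\eta^2\mathcal E(y)+2\beta\eta X+2S\iota.\tag{6}$$
The grid of mesh $1/N$ in $[-2,2]^S$ has $(4N+1)^S\le e^{S\iota}$ points. Hence (6) holds for all $i$ and all grid points, except with probability $(I+1)e^{-S\iota}\le\delta/(16N)$. We work on this event.

**Step 2. What acceptance implies.** Suppose block $k$ accepts. By (4), $F_k(y)+U_i\ge3S\iota-1$ for all $y$ and $i$. Also $L_k\preceq2\sum_{j\le k}\Delta_j$ and $\cosh2-1\le3$. At a grid point this gives
$$F_k(y)+U_i\le\sum_tZ_t-40\beta\eta X+3S.$$
Combining with (6), the left side of (7) below is at least $S\iota-3S-1\ge2$ on the grid. Rounding an arbitrary $y\in[-2,2]^S$ to the grid changes $\mathcal D$ by at most $X/N\le1$, and $\mathcal E$ by at most 8. Since $\eta+56\eta^2\le1$,
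$$\beta\langle x,\bar g_i\rangle+\eta\mathcal D(y)+7\eta^2\mathcal E(y)-38\beta\eta X\ge1\qquad\text{for all }i\text{ and all }y\in[-2,2]^S.\tag{7}$$

**Step 3. Choice of $y$.** Let $h\in[-1,1]^S$ be the normalized value function of $\hat\pi$ for the payoff $\bar g_i$. Since $x(s,a)=\hat\pi(a|s)\sum_{a'}x(s,a')$, equation (3) gives
$$\eta\mathcal D(h)=\beta X\langle d^{\hat\pi},\bar g_i\rangle-\beta\langle x,\bar g_i\rangle.$$
Next, use the identity
$$h(\tilde s)^2-h(s)^2=(h(\tilde s)-h(s))^2+2h(s)(h(\tilde s)-h(s)).$$
The right side of (3) is at most $2/H$ in absolute value, so $\mathcal D(h^2)\ge\mathcal E(h)-4X/H$.

Take $y=h-9\eta h^2\in[-2,2]^S$. The map $u\mapsto u-9\eta u^2$ is $(1+18\eta)$-Lipschitz on $[-1,1]$, so $7\mathcal E(y)\le9\mathcal E(h)$. Therefore
$$\eta\mathcal D(y)+7\eta^2\mathcal E(y)\le\eta\mathcal D(h)+36\beta\eta X.$$
Substituting into (7) yields $\beta X\langle d^{\hat\pi},\bar g_i\rangle\ge1$, and hence $\langle d^{\hat\pi},\bar g_i\rangle>0$. For $i\ge1$ this is safety, and for $i=0$ it gives $J(\hat\pi)>Hb$. ∎

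## Appendix C. Proof of Proposition 4.3

Write $\omega=\omega^\pi$ and $W=\|\omega\|_\infty\ge1$. Define $\xi_t$ by the formula of step (d) in the accepting block too. Lemma A.1(ii) and (4) give $\|\hat y_k\|_\infty\le2\iota$. Also $|q_t|\le2\beta$, so $|\xi_t|\le1$.

Let $N_k(z)$ count the occurrences of $z$ in block $k$. Say that the block *overflows* if $N_k(z)>n(z)$ for some $z$. The counts $N_k(z)$ and $N_0(z)$ are independent binomials, so
$$\mathbb E\,(3/2)^{N_k(z)-2N_0(z)}\le(1+\mu(z)/2)^S(1-\mu(z)/2)^S\le1.$$
By Markov's inequality and a union bound, some block overflows with probability at most $NSA(3/2)^{-2\iota}\le1/32$.

Let $\sigma$ be the first block that accepts or overflows, with $\sigma=K$ if there is none. We bound $\mathbb E\sigma$.

### C.1 The dual variables bound the total gain

Let $G_k=\sum_{j\le k}\sum_{t\in\mathcal B_j}w_t(e^{\xi_t}-1)$. We claim that
$$G_k\le3S\iota+\iota+1\qquad\text{for all }k<\sigma.\tag{8}$$
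For $t\in\mathcal B_j$, the bounds $e^u-1\le u+u^2$ and $2q_t^2\le8\beta\eta$ give
$$e^{\xi_t}-1\le\beta\big(\langle\lambda_t,g_t\rangle-41\eta\big)+\big(\eta\langle v_t,\hat y_j\rangle+2\eta^2\langle v_t,\hat y_j\rangle^2\big).\tag{9}$$

For the first term, let $\Psi=-\ln\sum_ie^{-U_i}$. Sample $t$ changes $\Psi$ by
$$-40\beta\eta w_t-\ln\sum_i\lambda_{t,i}e^{-\beta w_tg_{t,i}}\ \ge\ \beta w_t\big(\langle\lambda_t,g_t\rangle-41\eta\big),$$
where we used $e^u\le1+u+u^2$ and $\beta w_t\le\eta$. Initially $\Psi=-\ln(I+1)\ge-\iota$, and always $\Psi\le\min_iU_i$. So the $w_t$-weighted sum of the first terms in (9) is at most $\min_iU_i+\iota$.

For the second term, let $\ell_j(y)=\sum_{t\in\mathcal B_j}w_t(\eta\langle v_t,y\rangle+2\eta^2\langle v_t,y\rangle^2)$. Put $L_0=0$ and $F_0(y)=\sum_s(\cosh y(s)-1)$. Since $L_j\succeq L_{j-1}+\Delta_j$, we have $F_j\ge F_{j-1}+\ell_j$, and hence
$$\ell_j(\hat y_j)\le\min F_j-\min F_{j-1}+1/N.$$
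Summing over $j\le k$ gives at most $F_k(\hat y_k)+1$. Block $k$ did not accept, so (8) follows.

### C.2 The gain bounds the comparator's score

Let $\phi_z(w)=w-\frac{\omega(z)}W\ln w$. This function is nonnegative on $(0,1]$ and increasing on $[1,\infty)$.

Consider a block $k<\sigma$. Let $w$ be the old weight of $z$, and let $w^+$ be its new weight before projection. Since $N_k(z)\le n(z)$, we may pad the relevant $\xi_t$ with zeros to obtain $n(z)$ terms. Jensen's inequality then gives
$$n(z)\big(\phi_z(w^+)-\phi_z(w)\big)\le\sum_{t\in\mathcal B_k:\,z_t=z}\Big(w_t(e^{\xi_t}-1)-\frac{\omega(z)}W\xi_t\Big).$$
Projecting down to 1 does not increase $\phi_z$. Projecting up to $\varsigma$ increases it by at most $\varsigma-w^+\le\varsigma N_k(z)/n(z)$.

Sum over $z$ and $k<\sigma$. Initially $\phi_z=\varsigma+2\iota\,\omega(z)/W$, and $\varsigma(N+\sum_zn(z))\le1$. Thus
$$\sum_{k<\sigma}\sum_{t\in\mathcal B_k}\omega(z_t)\xi_t\le W(G_{\sigma-1}+1)+2\iota\langle\omega,n\rangle.$$
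Block $\sigma$ adds at most $SW$ to the left side. With (8), we obtain
$$\sum_{k\le\sigma}\sum_{t\in\mathcal B_k}\omega(z_t)\xi_t\le W(3S\iota+\iota+2+S)+2\iota\langle\omega,n\rangle.\tag{10}$$

### C.3 Leaving one sample out

The potential $\hat y_k$ depends on the samples at which it is evaluated, so (2) cannot be applied to $\xi_t$ directly. For $t\in\mathcal B_k$, let $y^{(t)}$ be the exact minimizer of
$$F_k(y)-w_t\big(\eta\langle v_t,y\rangle+2\eta^2\langle v_t,y\rangle^2\big),$$
and put $\xi'_t=q_t+\eta\langle v_t,y^{(t)}\rangle$. Lemma A.1(ii) applies to this function as well, so $\|y^{(t)}\|_\infty\le\iota$. Consequently
$$\nabla F_k(y^{(t)})=\eta w_t\big(1+4\eta\langle v_t,y^{(t)}\rangle\big)v_t,\qquad\big|1+4\eta\langle v_t,y^{(t)}\rangle\big|\le2.$$

The Hessian of $F_k$ dominates $\Sigma_k:=\mathrm{Id}+4\eta^2L_k$. Strong convexity gives $\|y^{(t)}-y_k\|_{\Sigma_k}\le2\eta w_t\|v_t\|_{\Sigma_k^{-1}}$. By the Cauchy–Schwarz inequality,
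$$\sum_{t\in\mathcal B_k}\eta\,|\langle v_t,y^{(t)}-y_k\rangle|\le2\eta^2\operatorname{tr}(\Sigma_k^{-1}\Delta_k)\le\frac12\operatorname{tr}\big(\mathrm{Id}-\Sigma_k^{-1}\Sigma_{k-1}\big)\le\frac12\ln\frac{\det\Sigma_k}{\det\Sigma_{k-1}}.$$
The last step applies $1-u\le-\ln u$ to each eigenvalue.

These bounds telescope, with $\Sigma_0=\mathrm{Id}$ and $\Sigma_k\preceq(1+N)\mathrm{Id}$. Replacing $y_k$ by $\hat y_k$ costs at most $2\eta/N$ per sample. Hence
$$\sum_{k\le\sigma}\sum_{t\in\mathcal B_k}|\xi_t-\xi'_t|\le S\iota+1.$$
Together with (10), this gives, on every sample path,
$$\sum_{k\le\sigma}\sum_{t\in\mathcal B_k}\omega(z_t)\xi'_t\le6S\iota W+2\iota\langle\omega,n\rangle.\tag{11}$$

### C.4 Bounding the stopping time

Condition on everything before block $k$. The function $w(\cdot)$ and the matrix $\tilde L_{k-1}$ are then fixed. So $y^{(t)}$ and $\lambda_t$ depend only on the other samples of the block, and are independent of $(z_t,\tilde s_t,g_t)$. By (2) and the assumed margin,
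$$\mathbb E\big[\omega(z_t)\langle v_t,y^{(t)}\rangle\big]=0,\qquad\mathbb E[\omega(z_t)q_t]\ge\beta(100\eta-50\eta).$$

The event $\{\sigma\ge k\}$ is determined before block $k$. Therefore the left side of (11) has expectation at least $50\beta\eta S\,\mathbb E\sigma$. Since $\mathbb E\langle\omega,n\rangle=2S+2\iota\|\omega\|_1$, the right side has expectation at most $4\iota^2\mathcal C(\pi)$.

The hypothesis implies $T\ge4S$, so $SK\ge T/2$. By Markov's inequality,
$$\Pr(\sigma=K)\le\frac{4\iota^2\mathcal C(\pi)}{50\beta\eta SK}\le\frac{8\iota^2H\mathcal C(\pi)}{50\eta^2T}\le\frac8{50}.$$
If $\sigma<K$ and no block overflows, the test accepts. This has probability at least $1-\frac8{50}-\frac1{32}>\frac12$. ∎

## Appendix D. Proofs of Theorems 4.1 and 6.1

**Proof of Theorem 4.1(1).** At most $N$ tests read any data. By Proposition 4.2, all acceptances are correct except with probability $\delta/16$. The final $b_-$ is the threshold of the last stored policy. Adding the probability $\delta/4$ from Appendix A.3 proves the claim. ∎

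**Proof of Theorem 6.1.** The hypothesis forces $\mathrm{err}(\pi)\le H$. Hence $N\ge\iota^3$ and $T\ge N/(2\iota^3)$. Define $\eta_*=\iota\sqrt{H\mathcal C(\pi)/T}$. Then
$$\frac1N\le\eta_*\le\frac{\mathrm{err}(\pi)}{200\iota H}\le\frac1{200\iota}.$$
So the list of stepsizes contains some $\eta\in[\eta_*,2\eta_*]$. For this $\eta$, we have $T\ge\iota^2H\mathcal C(\pi)/\eta^2$ and $\langle d^\pi,u_i\rangle\ge200\eta_*\ge100\eta$.

Put $b_*=\langle d^\pi,r\rangle-600\eta_*$. Every $b\le b_*$ also gives $\langle d^\pi,\bar g_0\rangle\ge100\eta$. By Proposition 4.3, conditionally on the earlier rounds, a round with $b\le b_*$ has no acceptance with probability at most $2^{-\iota}$.

Thus, except with probability $\iota2^{-\iota}\le\delta/32$, the bisection keeps $b_+>b_*$ throughout. Its final width is $2^{2-\iota}\le\eta_*$, so
$$b_->\langle d^\pi,r\rangle-601\eta_*>-2.$$
In particular a policy was stored, and $\hat J\ge J(\pi)-601H\eta_*\ge J(\pi)-\mathrm{err}(\pi)$. Safety and $J(\hat\pi)\ge\hat J$ follow as in the previous proof. The total failure probability is at most $\delta/4+\delta/16+\delta/32<\delta$. ∎

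**Proof of Theorem 4.1(2) and of (5).** Let $p=\epsilon/(4H)$, and let $\pi$ be a policy with $d^\pi=(1-p)d^{\pi^*}+p\,d^{\tilde\pi}$. Then
$$J(\pi)\ge J(\pi^*)-\frac\epsilon2,\qquad J_i^u(\pi)\ge\frac{\varphi\epsilon}4,\qquad\mathcal C(\pi)\le(1-p)\,\mathcal C(\pi^*)+p\,\mathcal C(\tilde\pi)\le2\mathcal NC^*.$$
Either (5), or the hypothesis of Theorem 4.1(2) with $c_o=2\cdot1200^2$, gives $\mathrm{err}(\pi)\le\varphi\epsilon/4$. Theorem 6.1 then yields $\hat J\ge J(\pi^*)-\epsilon$. ∎

## Appendix E. Proof of Theorem 5.1

Put
$$S_0=S-3,\qquad D=S_0A,\qquad n_0=\lceil\log_2(8D)\rceil\ge4,\qquad\kappa=\frac{64\varphi\epsilon}{\gamma H}.$$
For $c$ small enough, $\epsilon\le H/32$ and $\kappa\le1/(4n_0)$.

**States and transitions.** The states are $1,\dots,S_0$ and three absorbing states $\circ,\oplus,\ominus$. The initial distribution puts mass $\frac12$ on $\circ$ and $\frac1{2S_0}$ on each $j\le S_0$. An instance is indexed by $\vartheta\in\{0,1,\dots,A\}^{S_0}$. From $(j,a)$, the next state is $\oplus$ with probability $\frac12(1+\kappa\mathbf 1\{a=\vartheta_j\})$, and is $\ominus$ otherwise.

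**Constraint and reward.** The utility is $1$ at $\oplus$ and $-1$ at $\ominus$. At $\circ$, action 1 has reward 1 and utility $-2\varphi$, and the other actions have utility $2\varphi$. All remaining payoffs are zero, and payoffs are observed without noise.

**Reference distribution.** Set $\mu(j,a)=1/(2S_0C^*H)$. These pairs have total mass $A/(2C^*H)\le\frac14$. Split the rest equally among $(\circ,1),(\circ,2),(\oplus,1),(\ominus,1)$.

Consider a policy that uses only these four pairs at the absorbing states. It has $\omega^\pi(j,a)=C^*\pi(a|j)$, and $\omega^\pi\le8/3$ on the four pairs. Hence $\|\omega^\pi\|_\infty\le C^*$ and $\|\omega^\pi\|_1\le(S+1)C^*=\mathcal NC^*$.

**Optimal policy.** Write $p=\pi(1|\circ)$ and $f(\pi)=S_0^{-1}\sum_j\pi(\vartheta_j|j)$, with $\pi(0|j):=0$. Then
$$J(\pi)=Hp/2,\qquad J^u(\pi)=H\big(\varphi(1-2p)+\gamma\kappa f(\pi)/2\big).$$
Taking $p=0$ gives margin at least $\varphi H$, so Assumption 2.2 holds. A policy is safe exactly when $p\le\frac12+16\epsilon f(\pi)/H$.

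Let $f^*$ be the fraction of nonzero $\vartheta_j$. The optimal value is $H/4+8\epsilon f^*$, and every safe $\epsilon$-optimal policy has $f(\pi)\ge f^*-\frac18$.

**Information required.** Draw the $\vartheta_j$ independently, each equal to 0 with probability $\frac12$ and otherwise uniform on $[A]$. The assumed guarantee gives $\mathbb Ef(\hat\pi)\ge\frac78\cdot\frac38=\frac{21}{64}$.

Call $z=(j,a)$ *null* if $\vartheta_j=0$, and let $\vartheta^z$ be $\vartheta$ with $\vartheta_j$ changed to $a$. Let $Q_\vartheta$ be the joint law of $(z_t)_{t\le N}$, the algorithm's randomness and its final memory state. Define
$$\Gamma=\max_\vartheta\sum_{z\text{ null}}\mathrm{KL}(Q_\vartheta\|Q_{\vartheta^z}).$$
The form of the prior, Pinsker's inequality and the Cauchy–Schwarz inequality give
$$\mathbb Ef(\hat\pi)=\frac1D\,\mathbb E_\vartheta\sum_{z=(j,a)\text{ null}}\mathbb E_{Q_{\vartheta^z}}\hat\pi(a|j)\le\frac1{2A}+\sqrt{\frac\Gamma{2D}}.$$
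Since $A\ge2$, it follows that $\Gamma\ge D/100$.

**Information in the data.** Call a sample *informative* if its state lies in $[S_0]$. The expected number of informative samples is $\bar N=NA/(2C^*H)$. Each one contributes at most $-\frac12\ln(1-\kappa^2)\le\kappa^2$ to at most one of the divergences. By data processing, $\Gamma\le\kappa^2\bar N$. Thus
$$\bar N\ge\frac D{100\kappa^2}\ge D,$$
which gives the first term of the theorem.

**Information that fits in memory.** Cut the stream each time some pair $(j,a)$ has occurred $n_0$ times since the previous cut. The informative pairs are independent and uniform on $D$ values, and are independent of their total number. Among $D$ such draws, some value occurs $n_0$ times with probability at most $D/n_0!\le\frac14$.

In an infinite continuation of the draws, each segment therefore contains at least $D$ informative samples with probability at least $\frac34$, independently of the other segments. So the expected number of segments is at most $\frac43(\bar N/D+1)\le3\bar N/D$.

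Fix $\vartheta$ and a segment. Condition on all $z_t$, on the algorithm's randomness, and on the memory state at the start of the segment. Let $Y$ be the memory state at its end. Let $X_t=\pm1$ according to whether $s_t'$ is $\oplus$ or $\ominus$.

For null $z$, the likelihood ratio of the segment under $\vartheta^z$ against $\vartheta$ is $\Lambda_z=\prod_{t:z_t=z}(1+\kappa X_t)$. Under $\vartheta$, the variables $\Lambda_z-1$ are independent, centered, and bounded in absolute value by $\alpha:=2\kappa n_0\le\frac12$.

Let $m_z(y)=\mathbb E[\Lambda_z-1\,|\,Y=y]$. The divergence between the two laws of $Y$ is
$$-\mathbb E\ln(1+m_z(Y))\le\mathbb E\,m_z(Y)^2.$$
For the vector $m=m(y)$, Jensen's inequality and Hoeffding's lemma give
$$e^{\|m\|^2/\alpha^2}\le\mathbb E\big[e^{\langle m,\Lambda-\mathbf 1\rangle/\alpha^2}\,\big|\,Y=y\big]\le\frac{e^{\|m\|^2/(2\alpha^2)}}{\Pr(Y=y)}.$$
Since $Y$ has entropy at most $M\ln2$, we get $\mathbb E\|m(Y)\|^2\le2\alpha^2M$.

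The chain rule over the segments now yields $\Gamma\le24\kappa^2n_0^2M\bar N/D$. Together with $\Gamma\ge D/100$, this gives
$$\bar N\ge\frac{D^2}{2400\,\kappa^2n_0^2M}.$$
Substituting the values of $\bar N$ and $\kappa$, and using $S_0\ge S/4$, gives the second term. ∎

## Appendix F. Proof of Theorem 4.4

After $t$ steps, the state chain is within total variation $2^{-\lfloor t/t_{\rm mix}\rfloor}$ of $\mu_b$ from every start [26, Section 4.5]. Let $q$ be the smallest power of two exceeding $t_{\rm mix}\lceil\log_2(2N/\delta)\rceil$.

In the copy with stride $q$, each retained sample begins $q-1$ steps after the next state of the previous retained sample, or after the initial state. Its conditional law is therefore within total variation $\delta/(2N)$ of that of a fresh sample from $\mu$. Coupling one sample at a time, the input of this copy equals an independent dataset of size $\lfloor N/q\rfloor$ with probability at least $1-\delta/2$.

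For the stated trajectory length, $\lfloor N/q\rfloor$ meets the requirement of Theorem 4.1(2). Except with probability $\delta/2+\delta/(2\ell)$, this copy returns a safe policy with $J(\hat\pi)\ge\hat J\ge J(\pi^*)-\epsilon$.

Every thinned trajectory satisfies Assumption 2.1. By Theorem 4.1(1), each other copy abstains or returns a safe policy with a valid $\hat J$, except with probability $\delta/(2\ell)$. A union bound shows that, with probability at least $1-\delta$, the output with the largest $\hat J$ is safe and $\epsilon$-optimal. Running the $\ell$ copies in the same pass multiplies time and memory by at most $\ell$. ∎
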